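# Alignment without distributional assumptions: worst-case bounds on the centered neural feature correlation in wide networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The centered neural feature correlation (C-NFC) measures how well the change in a weight matrix aligns with the gradients backpropagated through it. Beaglehole, Mitliagkas and Agarwala proposed that this alignment is a structural property of gradient descent, and also exhibited a dataset that disrupts it. We determine how far a dataset can disrupt it in the lazy regime.

Consider a deep ReLU network with scalar output and width tending to infinity. Train it on $n$ unit inputs whose pairwise inner products are at most $\mu\in[1/n,1/2]$ in absolute value. We prove that, for all labels and at all times, every hidden-to-hidden layer has C-NFC at least $c\log(1/\mu)/\log n$, where $c$ depends only on the architecture. In bias-free networks the lowest such layer is excluded. The order of the bound is attained, and it is constant for polynomially many random inputs in high dimension. In the input layer, the worst case at $\mu=1/2$ is instead $n^{-1/2}$, up to a logarithmic factor.

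We also prove distribution-free bounds in two feature learning settings. The first is one short normalized step in all layers. The second is any fixed number of normalized steps of any fixed length in the last hidden layer, for smooth increasing activations. There the bound applies to each step, and for the correlation loss also to their sum.

## 1 Introduction

A theory of feature learning should say what training writes into the weights of a network. The *neural feature ansatz* (NFA) of Radhakrishnan et al. (2024) offers an answer. It asserts that the Gram matrix of a layer's weights is highly correlated with the *average gradient outer product* (AGOP) of the network with respect to that layer's input. This correlation has been observed across many datasets and architectures.

The available theory is much narrower. Power-law versions of the ansatz hold in balanced deep linear networks and can fail in non-linear ones (Radhakrishnan et al., 2024; Tansley et al., 2025). Boix-Adsera et al. (2025) give a two-layer example in which the two matrices are almost uncorrelated at convergence. Nyström (2026) derives exact identities for their commutator, whose decay requires further hypotheses.

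The closest work is that of Beaglehole et al. (2024). They trace the ansatz to alignment between weight changes and the features of the *pre-activation tangent kernel* (PTK), and measure this alignment by the C-NFC. They prove that it tends to $1$ at time zero for one hidden layer, uniform data on the sphere, $n\le d^{2-\delta}$, and a target with a linear component. They also build an *alignment reversing* dataset that lowers it in a shallow quadratic network. This leaves a basic question open: how much alignment is forced by gradient descent and the architecture, and how much is owed to favorable data?

We answer this question for wide ReLU networks under lazy training (Section 3). The answer depends on the layer. Take $n$ unit inputs with pairwise inner products in $[-1/2,1/2]$. A dataset can push the C-NFC of the input layer down to order $n^{-1/2}$. In a hidden layer, no dataset can push it below order $1/\log n$ at any time, and a parity problem on a linear code attains this order. For uniform inputs with $n$ polynomial in $d$, the lower bound is a constant, whatever the labels. These hidden-layer bounds need either a first-layer bias or two non-linearities below the layer. Section 4 gives a numerical version for high-dimensional data.

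The reason is that a gradient update is a block Hankel matrix in the moment tensors of the labeled data. In a hidden layer, its first block row already contains all of these tensors. In the input layer, that row contains only the linear one. The same mechanism survives outside the lazy regime in two settings that use Speed Limited Optimization, the normalized update rule of Beaglehole et al. (Section 5).

Related work concerns the forward side of a layer. Yang et al. (2023) derive alignment of updates with incoming activations, for a fixed batch size and under a non-cancellation assumption. Davis and Drusvyatskiy (2025) show that a non-zero mean gives activations low stable rank. We study the backward side, which is the one entering the AGOP, and allow arbitrary cancellation among samples.

## 2 Alignment between weight updates and backpropagated gradients

A glossary is given in Appendix A.

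### 2.1 Preliminaries

**Network.** We consider $L\ge2$ hidden layers of width $k$:
$$
h_0=\sqrt{1-\beta}\,W^{(0)}x+\sqrt\beta\,b,\qquad x_{\ell+1}=k^{-1/2}\phi(\sqrt k\,h_\ell),\qquad h_\ell=W^{(\ell)}x_\ell\ \ (\ell\ge 1).
$$
The output is the scalar $f=h_L$. All parameters start as independent $\mathcal N(0,1/k)$ variables. The bias $b$ is not trained, and $\beta\in[0,1)$. The activation is Lipschitz, with $\mathbb E\,\phi(\xi)^2=1$ for standard normal $\xi$. We call $\ell=0$ the *input layer* and $1\le\ell\le L-1$ the *hidden layers*.

Put $g_\ell(x)=\partial f(x)/\partial h_\ell$ and $\rho(A,B)=\operatorname{tr}(AB)/(\|A\|_F\|B\|_F)$. Let $\bar W$ be the change in $W^{(\ell)}$ since initialization. The C-NFC of layer $\ell$ is
$$
\rho\big(\bar W^\top\bar W,\ \bar W^\top K\bar W\big),\qquad K=\frac1n\sum_{i=1}^n g_\ell(x^{(i)})g_\ell(x^{(i)})^\top,
$$
with $K$ evaluated at the current weights.

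**Data.** Let $X$ be the matrix with rows $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$. Let $U=XX^\top$, and let $\circ$ denote entrywise products.

**Assumption 1 (Distinct directions).** The inputs are unit vectors, no two are parallel, and the label vector $y\in\mathbb R^n$ is non-zero.

We make this assumption throughout. Our lower bounds for hidden layers in Sections 3 and 5 depend on the data only through its *degree*
$$
p=\min\{q\ge1:\ \|U^{\circ q}-I\|\le 1/2\}.
$$
If $|U_{ij}|\le\mu<1$ for $i\ne j$, Gershgorin's theorem gives
$$
p\le\big\lceil \log(2n)/\log(1/\mu)\big\rceil. \tag{1}
$$
For example, for a fixed integer $s$, any $n\le d^s$ independent uniform inputs have $p\le2s+1$ with probability tending to $1$ as $d\to\infty$. Entrywise multiplication by $U$ preserves the positive semidefinite order and fixes $I$, so
$$
\tfrac12I\preceq U^{\circ q}\preceq\tfrac32I\qquad\text{for all }q\ge p. \tag{2}
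$$
This use of entrywise powers is standard (Oymak and Soltanolkotabi, 2020; Becchetti et al., 2026).

**Kernels.** Let $\hat\phi(u)=\mathbb E\,\phi(\xi)\phi(\xi')$, where $\xi,\xi'$ are standard normal with correlation $u$. Define
$$
\Phi_0(u)=\beta+(1-\beta)u,\qquad \Phi_{\ell+1}(u)=\hat\phi(\Phi_\ell(u)),\qquad \mathcal K_\ell(u)=\prod_{m=\ell}^{L-1}\hat\phi'(\Phi_m(u)).
$$
These power series have non-negative coefficients. We write $[a]_q$ for the coefficient of $u^q$ in a series $a$, and use the same letter for the series and for the matrix $(a(U_{ij}))_{ij}$. At initialization, as $k\to\infty$, the Gram matrices of the vectors $x_\ell(x^{(i)})$ for $\ell\geq 1$ and of the vectors $g_\ell(x^{(i)})$ converge in probability to $\Phi_\ell$ and $\mathcal K_\ell$ (Daniely et al., 2016; Jacot et al., 2018; Yang, 2020). Thus $\mathcal K_\ell$ is the limiting PTK.

**Notation.** Unless stated otherwise, $c,C>0$ depend only on $L$ and $\beta$ and may change between lines. An unmarked norm is the Euclidean or operator norm.

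### 2.2 Reduction to a kernel inequality

The correlation is large whenever backpropagated gradients see a large share of the update.

**Proposition 1 (Alignment inequality).** *Let $\|g_1\|,\dots,\|g_n\|\le B$ and $K=\frac1n\sum_j g_jg_j^\top$. For any matrix $M$ with $M^\top KM\neq 0$,*
$$
\rho(M^\top M,\ M^\top KM)\ \ge\ \frac{\frac1n\sum_j\|M^\top g_j\|^2}{B^2\|M\|_F^2}.
$$

*Proof.* By scaling, take $B=1$. Write $F=M^\top M$, $G=M^\top KM$ and $v_j=M^\top g_j$. Then $\|v_j\|^2=g_j^\top Mv_j\le\|Mv_j\|$, and therefore
$$
\operatorname{tr}(FG)=\frac1n\sum_j\|Mv_j\|^2\ge\frac1n\sum_j\|v_j\|^4\ge(\operatorname{tr}G)^2.
$$
Divide by $\|F\|_F\|G\|_F\le\operatorname{tr}F\operatorname{tr}G$. ∎

Choose vectors $g_i$ and $\psi_i$ with Gram matrices $\mathcal K_\ell$ and $\Phi_\ell$. For $\ell=0$, take $\psi_i=x^{(i)}$ instead. For non-zero $\alpha\in\mathbb R^n$, define the *limiting update* and its correlation by
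$$
M(\alpha)=\sum_i\alpha_i\,g_i\psi_i^\top,\qquad F=M^\top M,\qquad G=M^\top KM,\qquad \rho_\ell(\alpha)=\rho(F,G).
$$
Let $\Psi$ have rows $\psi_i$ and let $A=\operatorname{diag}(\alpha)$. As in Beaglehole et al. (2024),
$$
F=\Psi^\top A\mathcal K_\ell A\Psi,\qquad nG=\Psi^\top A\mathcal K_\ell^2A\Psi. \tag{3}
$$
In particular, $\rho_\ell(\alpha)$ does not depend on the choice of vectors.

**Lazy training.** Let $f_0$ be the initial network. We run gradient descent on all weight matrices for the loss
$$
\frac12\sum_i\Big(\frac{f(x^{(i)})-f_0(x^{(i)})}{\gamma}-y_i\Big)^2,
$$
with learning rate $\eta\gamma^2$, where $0<\eta\le1/(n(L+1))$. A statement holds *under lazy training* if there is $\gamma_0>0$ such that, for every sequence $\gamma=\gamma_k\in(0,\gamma_0]$, it holds with probability tending to $1$ as $k\to\infty$. The threshold $\gamma_0$ may depend on the dataset and on $\eta$, but not on $k$. This covers the NTK scaling $\gamma=k^{-1/2}$. It also covers the $\mu$P scaling (Yang and Hu, 2021) with a small constant $\gamma$.

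**Proposition 2 (C-NFC along training).** *Let $\phi=\sqrt2\max(\cdot,0)$, and put*
$$
\Theta=(1-\beta)\mathcal K_0\circ U+\sum_{\ell=1}^L\mathcal K_\ell\circ\Phi_\ell,\qquad \alpha_t=\eta\sum_{s<t}(I-\eta\Theta)^sy.
$$
*Fix $\varepsilon>0$. Under lazy training, the loss tends to zero, and the C-NFC of layer $\ell$ at step $t$ is within $\varepsilon$ of $\rho_\ell(\alpha_t)$ for all $t\ge1$ and $0\le\ell\le L-1$.*

The proof is in Appendix D.

## 3 Hidden layers stay aligned on every separated dataset

### 3.1 A lower bound for all labels and all times

**Assumption 2 (Hidden ReLU layer).** We have $\phi=\sqrt2\max(\cdot,0)$ and $1\le\ell\le L-1$. Moreover, $\beta>0$ or $\ell\ge2$.

The last condition ensures that $\Phi_\ell$ contains every power of $u$. The following is our main result.

**Theorem 1 (Minimum C-NFC).** *Under Assumption 2, for every dataset of degree $p$, every $\alpha\in\mathbb R^n$ and every $j$,*
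$$
\|M(\alpha)^\top g_j\|^2\ \ge\ \frac cp\,\|M(\alpha)\|_F^2. \tag{4}
$$
*Consequently, under lazy training, the C-NFC of layer $\ell$ is at least $c/p$ at every step $t\ge1$.*

Inequality (4) holds for each backpropagated gradient separately, with no averaging over the data.

To see where it comes from, let $T_q=\sum_i\alpha_i(x^{(i)})^{\otimes q}$ and expand both kernels in tensor powers. Block $(q',q)$ of $M(\alpha)$ is a reshaping of
$$
\sqrt{[\mathcal K_\ell]_{q'}[\Phi_\ell]_q}\;T_{q+q'}.
$$
The tensor $T_q$ has weight of order $q^{-3/2}$ in $\|M\|_F^2$ and of order $q^{-5/2}$ in the first block row. By (2), all tensors with $q\ge p$ have comparable norms. The first row therefore carries a fraction at least $c/p$ of the update.

Replacing that row by $M^\top g_j$ multiplies $\alpha$ entrywise by a column of the PTK. We show that this multiplication has a bounded inverse, uniformly over datasets. The proof is in Appendix B.

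### 3.2 Datasets that attain the bound

**Theorem 2 (Sharpness).** *Let $n\ge2$ be a power of two and let $1/n\le\mu\le1/2$. There are $n$ unit inputs with $|U_{ij}|\le\mu$ for $i\neq j$, and labels in $\{\pm1\}$, with the following property. Under lazy training, every layer satisfying Assumption 2 has C-NFC at most*
$$
C\,\frac{\log(1/\mu)}{\log n}
$$
*at every step $t\ge1$.*

By (1), this matches Theorem 1 over the whole range of $\mu$. The inputs form a binary linear code, and the label is a parity that is uncorrelated with every low-degree polynomial on the code.

### 3.3 Alignment can be reversed in the input layer

**Theorem 3 (Input layer).** *Let $\phi=\sqrt2\max(\cdot,0)$. Under lazy training, the following hold at every step $t\ge1$.*

1. *On every dataset of degree $p$, the C-NFC of the input layer is at least $c\,n^{-1/2}p^{-1/4}$.*
2. *If $6$ divides $n$, there is a dataset with $|U_{ij}|\le1/2$ for $i\neq j$ on which it is at most $C\,n^{-1/2}$.*

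On the dataset of part 2, the layers covered by Theorem 1 keep a C-NFC of at least $c/\log n$ in the same training run. Theorems 2 and 3 are proved in Appendix C.

## 4 Explicit values in high dimensions

The constant in Theorem 1 is not explicit. A direct argument gives numerical values when no direction carries a large share of the input variance. As in Beaglehole et al. (2024), it uses the mean term of the PTK.

**Theorem 4 (Explicit bound).** *Consider a hidden layer with any activation. Rescale so that $\mathcal K_\ell(1)=1$, and put*
$$
\kappa=\mathcal K_\ell(0),\qquad \zeta=\frac{\kappa\,\alpha^\top\Phi_\ell\alpha}{\alpha^\top(\mathcal K_\ell\circ\Phi_\ell)\alpha},\qquad \epsilon=\frac{\|U\|}{n}.
$$
*If $\zeta>0$, then*
$$
\rho_\ell(\alpha)\ \ge\ \frac{\zeta}{\sqrt{\zeta^2+(1-\zeta)^2}}-\frac{6\sqrt\epsilon}{\kappa\zeta}.
$$

*Proof.* Take $g_i=(\sqrt\kappa,g_i')$. The Gram matrix of the $g_i'$ is $\sum_{q\ge1}[\mathcal K_\ell]_qU^{\circ q}\preceq\|U\|I$. Normalize $\|M\|_F=1$. Let $w^\top$ be the first row of $M$ and $M'$ the remaining rows, so that $\|w\|^2=\zeta$.

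We have $M^\top g_i=\sqrt\kappa\,w+M'^\top g_i'$, and the last term has mean square at most $\epsilon\le 1$. Hence $\|G-\kappa ww^\top\|_F\le3\sqrt\epsilon$. Replacing $G$ by $ww^\top$ therefore changes the correlation by at most $6\sqrt\epsilon/(\kappa\zeta)$.

Put $a=\|M'w\|^2/\zeta$. Since $F=ww^\top+M'^\top M'$,
$$
\rho(F,ww^\top)=\frac{\zeta+a}{\|F\|_F},\qquad \|F\|_F^2\le(\zeta+a)^2+(1-\zeta)^2.
$$
The resulting bound is increasing in $a\ge0$. ∎

As an example, take a bias-free ReLU network with $L=2$ and $\ell=1$. Let the inputs be uniform with $d\to\infty$ and $n/d\to\infty$, and let $\alpha_i=\langle e,x^{(i)}\rangle$ for a unit vector $e$. Then $\|T_1\|^2\ge(\sum_i\alpha_i^2)^2\sim n^2/d^2$, whereas $\mathbb E\|T_q\|^2\le n/d+3n^2/d^3$ for $q\ne1$. So, in probability,
$$
\zeta\to\frac{\kappa[\Phi_1]_1}{\kappa[\Phi_1]_1+[\mathcal K_1]_1[\Phi_1]_0}\approx0.849.
$$
Since $\epsilon\to0$, the correlation of the first update on these linear labels is asymptotically at least $0.984$.

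## 5 Alignment persists under Speed Limited Optimization

Speed Limited Optimization (SLO) updates each layer by
$$
W^{(\ell)}\leftarrow W^{(\ell)}-\delta_\ell\,\frac{\nabla_{W^{(\ell)}}\mathcal L}{\|\nabla_{W^{(\ell)}}\mathcal L\|_F},
$$
with no move if the gradient vanishes. A speed $\delta_\ell$ independent of $k$ is the $\mu$P scale. Unlike the threshold $\gamma_0$, the speeds allowed below depend on the data at most through $p$.

**Theorem 5 (One step in all layers).** *Take one SLO step on the squared loss of Section 2.2, with $0<\delta_m\le c/p^3$ in every layer $m$. With probability tending to $1$ as $k\to\infty$, every layer satisfying Assumption 2 then has C-NFC at least $c/p$.*

SLO was designed to let one chosen layer move much faster than the others. When that layer is the last hidden one, no smallness condition is needed.

**Assumption 3 (Smooth increasing activation).** The activation is smooth and not a polynomial, $\phi'>0$, and each derivative of order at least one is bounded. Moreover, $\beta>0$.

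Normalized softplus and tanh are examples.

**Theorem 6 (Arbitrary speeds).** *Under Assumption 3, fix $T$ and $R$. Train only $W^{(L-1)}$, by $T$ steps of SLO with speeds in $(0,R]$. The loss at each step may be any differentiable function of the $n$ outputs. There is $c=c(\phi,\beta,L,p,R,T)>0$ such that, on every dataset of degree $p$, the following hold with probability tending to $1$ as $k\to\infty$.*

1. *Every non-zero step $D$ satisfies $\rho(D^\top D,\ D^\top K_tD)\ge c$ for all $t\le T$, where $K_t$ is the matrix $K$ at time $t$.*
2. *For the correlation loss $-\sum_iy_if(x^{(i)})$, the C-NFC is at least $c$ at all times $1\le t\le T$.*

Here the PTK need not stay close to its initial value. The proof in Appendix E shows instead that its columns remain invertible multipliers.

## 6 Discussion

**What is structural.** Under lazy training, a definite amount of hidden-layer alignment is forced by the architecture and the separation of the inputs. A correlation near $1$ is not forced, by Theorem 2. In the input layer much less is forced, so high values observed there reflect properties of the data.

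**Scope.** The width tends to infinity at fixed data, and the output is scalar. Our results concern the centered correlation only. The lowest hidden layer of a bias-free ReLU network is not covered by Theorem 1, because its feature kernel has no odd powers above the first.

**Long training with feature learning.** The bounds that hold at all times require lazy training. Theorem 6 allows large movement, but in one layer and for a fixed number of steps. We do not know what bound, if any, holds when all layers move far for a long time.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- D. Beaglehole, I. Mitliagkas, A. Agarwala. Feature learning as alignment: a structural property of gradient descent in non-linear neural networks. *TMLR*, 2024. arXiv:2402.05271.
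- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- E. Boix-Adsera, N. Mallinar, J. B. Simon, M. Belkin. The Features at Convergence Theorem. arXiv:2507.05644, 2025.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- J. Chover, P. Ney, S. Wainger. Functions of probability measures. *Journal d'Analyse Mathématique*, 1973.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
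- K. Nyström. A commutator framework for selective spectral alignment in deep neural networks. arXiv:2608.22910, 2026.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. *IEEE JSAIT*, 2020.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.
- E. Tansley, E. Massart, C. Cartis. On the neural feature ansatz for deep neural networks. arXiv:2510.15563, 2025.
- G. Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, E. J. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
- G. Yang, J. B. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

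## A Glossary

1. **Degree $p$.** The least $q\geq 1$ with $\|U^{\circ q}-I\|\le1/2$.
2. **Feature kernel $\Phi_\ell$ and PTK $\mathcal K_\ell$.** The limiting Gram matrices of the activations and of the backpropagated gradients.
3. **Reference kernel $\Lambda$.** The series $\sum_{q\geq 0}\lambda_qu^q$, where $\lambda_q=(1+q)^{-3/2}$. Its matrix is positive definite by (2).
4. **Norms on $\mathbb R^n$.** We put $\|\alpha\|_\Lambda^2=\alpha^\top\Lambda\alpha=\sum_q\lambda_q\|T_q\|^2$ and $\|v\|_H^2=v^\top\Lambda^{-1}v$. These norms are dual to each other, and $\|v\|_H\le B$ if and only if $vv^\top\preceq B^2\Lambda$.
5. **The space $\mathcal A$.** The power series $a$ with $\|a\|_{\mathcal A}=\sup_q|[a]_q|/\lambda_q<\infty$. Their matrices satisfy $a\preceq\|a\|_{\mathcal A}\Lambda$.

## B Proof of the main theorem

The decay rate $q^{-3/2}$ is known for the ReLU tangent kernel (Chen and Xu, 2021). We need two-sided bounds for individual layers and a bound for the reciprocal, so we give a proof. Reading kernels as generating functions follows Liang and Tran-Bach (2022). Sequence algebras such as $\mathcal A$ go back to Chover et al. (1973).

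**Lemma 1 (Coefficients).** *The space $\mathcal A$ is closed under products. For ReLU and $0\le\ell\le L-1$,*
$$
[\Phi_\ell]_q\le\frac{C\lambda_q}{1+q},\qquad c\lambda_q\le[\mathcal K_\ell]_q\le C\lambda_q.
$$
*Under Assumption 2, we also have $[\Phi_\ell]_q\ge c\lambda_q/(1+q)$ and $1/\mathcal K_\ell\in\mathcal A$.*

*Proof.* Closure under products follows from $\sum_{i+j=q}\lambda_i\lambda_j\le2\lambda_{\lceil q/2\rceil}\sum_i\lambda_i\le C\lambda_q$.

For ReLU, $\hat\phi(0)=1/\pi$ and $\hat\phi'(u)=\frac12+\frac1\pi\arcsin u$. Thus $\hat\phi'\in\mathcal A$, with $[\hat\phi']_m\asymp m^{-3/2}$ for odd $m$, and $[\hat\phi]_m\asymp m^{-5/2}$ for even $m\ge2$. Each $\Phi_\ell$ is a probability generating function with mean $1-\beta$ and a positive linear coefficient.

Let $P$ be one of these generating functions. Let $S_m$ be a sum of $m$ independent copies of a variable $Z$ with generating function $P$. For a series $B$ with non-negative coefficients,
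$$
[B(P)]_q=\sum_m[B]_m\Pr(S_m=q).
$$

*Upper bounds.* Suppose $[P]_q\le C(1+q)^{-5/2}$. Fix $q\ge1$ and let $\tau=\min\{m:S_m\ge q\}$. The walk can visit $q$ only from time $\tau$ on. Given $\tau$, the expected number of visits is at most $1/(1-P(0))$. Hence $[\hat\phi'(P)]_q\le C\,\mathbb E\lambda_\tau$.

For $m\le q/2$, truncation at $q$ and Chebyshev's inequality give
$$
\Pr(\tau\le m)\le m\Pr(Z>q)+\frac{4m}{q^2}\,\mathbb E[Z^2\mathbf 1_{Z\le q}]\le Cmq^{-3/2}.
$$
Therefore
$$
\mathbb E\lambda_\tau=\sum_m(\lambda_m-\lambda_{m+1})\Pr(\tau\le m)\le Cq^{-3/2}\sum_{m\le q/2}\frac{m}{(1+m)^{5/2}}+\lambda_{\lfloor q/2\rfloor+1}\le C\lambda_q.
$$
We have shown that $\Phi_\ell'\in\mathcal A$ implies $\hat\phi'(\Phi_\ell)\in\mathcal A$, and then $\Phi_{\ell+1}'=\hat\phi'(\Phi_\ell)\Phi_\ell'\in\mathcal A$. Induction from $\Phi_0'=1-\beta$ proves both upper bounds.

*Lower bounds.* Suppose $P(0)>0$, and suppose $[B]_m\ge cm^{-s}$ for all $m\ge1$ of one parity. By the renewal theorem, the probability that the walk visits $q$ has a positive limit as $q\to\infty$. By the law of large numbers, the walk has passed $q$ by time $\lceil 2q/\mathbb EZ\rceil$ with probability tending to $1$.

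After its first visit to $q$, the walk stays there for one more step with probability $P(0)$. It then occupies $q$ at times of both parities. So $[B(P)]_q\ge cq^{-s}$ for large $q$. Every coefficient is positive because $[P]_0,[P]_1>0$, so $[B(P)]_q\ge c(1+q)^{-s}$ for all $q$.

Taking $(B,P)=(\hat\phi,\Phi_{\ell-1})$ gives the bound on $\Phi_\ell$, since Assumption 2 ensures $\Phi_{\ell-1}(0)>0$. Taking $(B,P)=(\hat\phi',\Phi_{L-1})$ gives the bound on $\mathcal K_\ell$, whose other factors have constant terms at least $1/2$.

*The reciprocal.* For $m\ge1$, write $\hat\phi'(\Phi_m)=a+(1-a)Q$. Here $a=\hat\phi'(\Phi_m(0))>1/2$, and $Q\in\mathcal A$ is a probability generating function. If $j$ non-negative integers sum to $q$, one of them is at least $q/j$. Hence
$$
[Q^j]_q\le j\max_{i\ge q/j}[Q]_i\le j^{5/2}\|Q\|_{\mathcal A}\lambda_q.
$$
As $(1-a)/a<1$, the series $a^{-1}\sum_j\big(-\frac{1-a}{a}\big)^jQ^j$ converges in $\mathcal A$, and its sum is $1/\hat\phi'(\Phi_m)$. Multiply over $m=\ell,\dots,L-1$. ∎

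**Lemma 2 (Multipliers).** *There is an absolute constant $C$ such that, on every dataset,*
$$
\|\alpha\circ v\|_\Lambda\le C\|v\|_H\|\alpha\|_\Lambda,\qquad \|v\circ w\|_H\le C\|v\|_H\|w\|_H.
$$
*If $v_i=a(\langle z,x^{(i)}\rangle)$ with $\|z\|=1$ and $a\in\mathcal A$, then $\|v\|_H\le C\|a\|_{\mathcal A}$.*

*Proof.* The square of the series $\Lambda$ lies in $\mathcal A$, so $\Lambda\circ\Lambda\preceq C\Lambda$. By the Schur product theorem,
$$
\|\alpha\circ v\|_\Lambda^2=\alpha^\top(vv^\top\circ\Lambda)\alpha\le\|v\|_H^2\,\alpha^\top(\Lambda\circ\Lambda)\alpha.
$$
This proves the first inequality, and the second is its dual. For the last claim, Cauchy–Schwarz gives
$$
|\alpha^\top v|\le\|a\|_{\mathcal A}\sum_q\lambda_q\|T_q\|\le C\|a\|_{\mathcal A}\|\alpha\|_\Lambda.\qquad∎
$$

**Proof of Theorem 1.** We first show that
$$
\Lambda\preceq Cp\,\Phi_\ell. \tag{5}
$$
For $q<p$, Lemma 1 gives $\lambda_q\le Cp[\Phi_\ell]_q$. By (2), the remaining terms satisfy $\sum_{q\ge p}\lambda_qU^{\circ q}\preceq Cp^{-1/2}I$. Also by (2) and Lemma 1, $\Phi_\ell\succeq cp^{-3/2}I$. Together these give (5).

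Let $v$ be the $j$th column of $\mathcal K_\ell$. By Lemmas 1 and 2, its entrywise reciprocal satisfies $\|1/v\|_H\le C$. Writing $\alpha=(\alpha\circ v)\circ(1/v)$ gives $\|\alpha\|_\Lambda\le C\|\alpha\circ v\|_\Lambda$. Hence
$$
\|M^\top g_j\|^2=(\alpha\circ v)^\top\Phi_\ell(\alpha\circ v)\ge\frac cp\|\alpha\circ v\|_\Lambda^2\ge\frac cp\|\alpha\|_\Lambda^2.
$$
The product of the series $\mathcal K_\ell$ and $\Phi_\ell$ lies in $\mathcal A$, so
$$
\|M\|_F^2=\alpha^\top(\mathcal K_\ell\circ\Phi_\ell)\alpha\le C\|\alpha\|_\Lambda^2.
$$
This proves (4). Since $\|g_j\|=1$, Proposition 1 gives $\rho_\ell(\alpha)\ge c/p$ for all $\alpha\ne0$. Proposition 2 with $\varepsilon=c/(2p)$ completes the proof. ∎

## C Worst-case datasets

By Proposition 2, it suffices to bound $\rho_\ell(\alpha_t)$. If $F=F_1\oplus F_2$ and $G=G_1\oplus G_2$ are block diagonal, Cauchy–Schwarz gives
$$
\rho(F,G)\le\frac{\|F_1\|_F}{\|F\|_F}+\frac{\|G_2\|_F}{\|G\|_F}. \tag{6}
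$$

**Proof of Theorem 2.** Write $n=2^m$ and $\nu=\log n/\log(1/\mu)$, so that $1\le\nu\le m$. For $a,w\in\mathbb F_2^m$, let $\chi_w(a)=(-1)^{a\cdot w}$.

*Inputs.* We use a random Cayley graph, as in Alon and Roichman (1994). Let $d=\lceil2(m+1)/\mu^2\rceil$, choose $v_1,\dots,v_d\in\mathbb F_2^m$ independently and uniformly, and set
$$
x^{(a)}=d^{-1/2}\big(\chi_{v_1}(a),\dots,\chi_{v_d}(a)\big),\qquad a\in\mathbb F_2^m.
$$
The inner product $U_{aa'}$ depends only on $a+a'$. By Hoeffding's inequality, some off-diagonal entry exceeds $\mu$ in absolute value with probability at most $2n\,e^{-d\mu^2/2}<1$. Fix a choice for which none does. The $v_j$ then span $\mathbb F_2^m$.

*Labels.* Let $\operatorname{len}(w)\le m$ be the least number of $v_j$ whose sum is $w$. At most $(12ed/\nu)^{\nu/12}$ elements have length at most $\nu/12$. Since $d/\nu\le5\mu^{-3}$, the base-two logarithm of this count is at most
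$$
\frac m{12}\big(\log_2(60e)+3\big)<m.
$$
So there is an element $s$ with $D=\operatorname{len}(s)>\nu/12$. Take $y_a=\chi_s(a)$. By (1), $p\le\nu+2\le14D$.

*Diagonalization.* Let $P_q(w)$ be the probability that $q$ independent uniform draws from $v_1,\dots,v_d$ sum to $w$. Then
$$
(U_{aa'})^q=\sum_wP_q(w)\chi_w(a)\chi_w(a').
$$
We have $P_q(w)=0$ for $q<\operatorname{len}(w)$, and Fourier inversion gives $P_q(w)\le1/n+\mu^q$. For a series $B$, put $\tilde B(w)=\sum_q[B]_qP_q(w)$.

The characters diagonalize all kernel matrices, so $\alpha_t$ is a positive multiple of $y$. We drop the layer index and take
$$
\psi_a=\big(\tilde\Phi(w)^{1/2}\chi_w(a)\big)_w,\qquad g_a=\big(\tilde{\mathcal K}(w)^{1/2}\chi_w(a)\big)_w.
$$
Then $F$ and $G$ are diagonal. Up to a common factor, their entries are
$$
F(w)=\tilde\Phi(w)\,\tilde{\mathcal K}(s+w),\qquad G(w)=\tilde\Phi(w)\,\tilde{\mathcal K}(s+w)^2.
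$$
The convolution of $P_q$ and $P_{q'}$ is $P_{q+q'}$, so Lemma 1 gives
$$
\sum_w\tilde\Lambda(w)\tilde\Lambda(s+w)\le C\tilde\Lambda(s). \tag{7}
$$

*The two blocks.* Call $w$ far if $\operatorname{len}(w)\ge D/2$, and near otherwise. For far $w$, Lemma 1 gives $\tilde\Phi(w)\le(C/D)\tilde\Lambda(w)$. With (7),
$$
\sum_{\text{far}}F(w)\le\frac CD\tilde\Lambda(s),\qquad\text{while}\qquad F(0)\ge[\Phi]_0\,\tilde{\mathcal K}(s)\ge c\tilde\Lambda(s).
$$
For near $w$ we have $\operatorname{len}(s+w)>D/2$, and so $\tilde{\mathcal K}(s+w)\le1/n+\mu^{D/2}\le2^{1-D/2}$. Using (7), and then (5) tested on $y$,
$$
\sum_{\text{near}}G(w)\le C2^{-D/2}\tilde\Lambda(s),\qquad\text{while}\qquad G(s)\ge[\mathcal K]_0^2\,\tilde\Phi(s)\ge\frac cD\tilde\Lambda(s).
$$
Now (6) gives $\rho(F,G)\le C/D+CD2^{-D/2}\le C/\nu$. ∎

**Proof of Theorem 3.** *Part 1.* By Lemma 1 and (2), $aI\preceq\mathcal K_0\preceq nI$ with $a=cp^{-1/2}$. By (3), the matrix $G'=nG$ satisfies $aF\preceq G'\preceq nF$. We follow the usual proof of the Kantorovich inequality. From $\operatorname{tr}[(G'-aF)(nF-G')]\ge0$ we get
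$$
(a+n)\operatorname{tr}(FG')\ge\|G'\|_F^2+an\|F\|_F^2\ge2\sqrt{an}\,\|F\|_F\|G'\|_F.
$$
Hence $\rho_0(\alpha)\ge\sqrt{a/n}$.

*Part 2.* Let $n=3m$ with $m$ even, and let $e_0,e_1,\dots,e_m,e_1',\dots,e_m'$ be orthonormal. The dataset has two groups, indexed by $1\le i\le m$:

- Group I has the inputs $(e_0\pm e_i)/\sqrt2$, both with label $(-1)^i$.
- Group II has the inputs $e_i'$, with label $m^{-1/4}(-1)^i$.

Split $y=y_{\rm I}+y_{\rm II}$ accordingly. For the matrix of any series $B$, the vector $y_{\rm I}$ is an eigenvector with eigenvalue $B(1)+B(0)-2B(1/2)$. The vector $y_{\rm II}$ is an eigenvector with eigenvalue $B(1)-B(0)$, and so is the difference of the indicator vectors of the two points in any pair of Group I. For $\mathcal K_0$ and $\Theta$, these eigenvalues are positive and independent of $m$.

It follows that $\alpha_t=a_ty_{\rm I}+b_ty_{\rm II}$, where $a_t$ and $b_t$ have the form $(1-(1-\eta\theta)^t)/\theta$ for two fixed values of $\theta$. Thus $c\le b_t/a_t\le C$, and we normalize $a_t=1$.

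The columns of $AX$ indexed by $e_0,\dots,e_m$ are mutually orthogonal eigenvectors of $\mathcal K_0$ supported on Group I. The other columns are supported on Group II. By (3), $F$ and $nG$ are block diagonal.

Their Group I blocks are diagonal, with one entry of order $m$ and $m$ entries of order $1$. Both have Frobenius norm of order $m$. In the Group II block, the entries of $F$ are at most $Cm^{-1/2}$ in absolute value. Those of $nG$ are at least $cm^{1/2}$ in absolute value, since every entry of $\mathcal K_0$ is at least $\mathcal K_0(0)>0$. So
$$
\|F_{\rm II}\|_F\le Cm^{1/2},\qquad \|nG_{\rm II}\|_F\ge cm^{3/2}.
$$
Applying (6) with Group II as the first block gives $\rho(F,G)\le Cm^{-1/2}$. ∎

## D From kernels to wide ReLU networks

We use the convention $\phi'(0)=0$. The arguments here follow Allen-Zhu et al. (2019) and Chizat et al. (2019).

**Lemma 3 (Stability).** *Fix the inputs and $\delta\in(0,1]$. With probability tending to $1$, every perturbation of the initial weight matrices by at most $\delta$ in operator norm changes each $x_\ell(x^{(i)})$ and each $g_\ell(x^{(i)})$ by at most $C\delta^{1/6}$.*

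*Proof.* With probability tending to $1$, all initial weight matrices have norm at most $3$. Let $z_\ell=(W^{(\ell+1)})^\top g_{\ell+1}$. For each input, the master theorem of Yang (2020) gives two further facts. The empirical law of the entries of $\sqrt k\,h_\ell$ tends to $\mathcal N(0,1)$, and the empirical fourth moment of the entries of $\sqrt k\,z_\ell$ tends to $3$.

Forward induction shows that $h_\ell$ and $x_\ell$ change by at most $C\delta$. An entry of $\sqrt k\,h_\ell$ can change sign only if its size is at most $\delta^{2/3}$ or it moves by more than $\delta^{2/3}$. Each case involves a fraction at most $C\delta^{2/3}$ of the entries.

By Cauchy–Schwarz and the fourth moment bound, the restriction of $z_\ell$ to these entries has norm at most $C\delta^{1/6}$. Thus the changes in the gradients obey $\|\Delta g_\ell\|\le C\|\Delta g_{\ell+1}\|+C\delta^{1/6}$. Backward induction from $g_L=1$ finishes the proof. ∎

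**Proof of Proposition 2.** Constants in this proof may depend on the dataset. Each $\mathcal K_\ell$ with $\ell\le L-1$ is positive definite, by Lemma 1 and (2). Hence $\lambda=\lambda_{\min}(\Theta)>0$. Also $\eta\|\Theta\|\le1$.

Let $0<\varepsilon'\le\lambda/2$. Choose $\delta$ so small that two things hold on the ball of Lemma 3. Activations and gradients move by at most $\varepsilon'$, and the matrix of inner products of the parameter gradients at any two points is within $\varepsilon'$ of $\Theta$.

Let $r_t=y-(f_t-f_0)(X)/\gamma$. Integrate the derivative of $f$ along a step, using that the chain rule holds almost everywhere on a segment. While the iterates stay in the ball,
$$
r_{t+1}=(I-\eta\Theta-\eta E_t)r_t,\qquad\|E_t\|\le\varepsilon'.
$$
So $\|r_t\|\le(1-\eta\lambda/2)^t\|y\|$, and the total movement is at most $C\gamma$. For $\gamma\le\delta/C$, induction shows that the iterates never leave the ball. In particular, the loss tends to zero.

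Unrolling the recursion gives $\|r_t-(I-\eta\Theta)^ty\|\le2\varepsilon'\|y\|/\lambda$. Summing it gives
$$
y-r_t=\eta\Theta\sum_{s<t}r_s+\eta\sum_{s<t}E_sr_s.
$$
Since $\Theta\alpha_t=y-(I-\eta\Theta)^ty$, we obtain $\|\eta\sum_{s<t}r_s-\alpha_t\|\le4\varepsilon'\|y\|/\lambda^2$. Therefore, uniformly in $t$,
$$
\bar W_t/\gamma=\sum_i\alpha_{t,i}\,g_\ell(x^{(i)})\,x_\ell(x^{(i)})^\top+O(\varepsilon').
$$
Here the vectors are taken at initialization, and $x_0=\sqrt{1-\beta}\,x$.

For $t\ge1$, the vectors $\alpha_t$ lie in the compact set $\eta\|y\|\le\|\alpha\|\le\|y\|/\lambda$. On this set, $\|F\|_F$ and $\|G\|_F$ are bounded away from zero by (3). The claim follows from uniform continuity and the convergence of the Gram matrices, on taking $\varepsilon'$ small. ∎

**Proof of Theorem 5.** After one step, $\bar W$ is a positive multiple of $\sum_iy_i\,g_\ell(x^{(i)})x_\ell(x^{(i)})^\top$. Let $\delta$ bound all the speeds, and let $g_j'$ be the updated gradient at $x^{(j)}$. By (4) and Lemma 3,
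$$
\|\bar W^\top g_j'\|\ge\big(cp^{-1/2}-C\delta^{1/6}-o(1)\big)\|\bar W\|_F.
$$
If $\delta$ is a small enough multiple of $p^{-3}$, the factor on the right is at least $cp^{-1/2}/2$, and $\|g_j'\|\le2$. Apply Proposition 1. ∎

## E Proof for arbitrary speeds

In this appendix, constants may depend on $\phi,\beta,L,p,R,T$ and on the order of any moment considered. They never depend on $n$, $d$, $k$ or the dataset otherwise.

Write $\Phi=\Phi_{L-1}$. The series $\hat\phi$ has infinitely many positive coefficients and $\beta>0$, so all coefficients of $\Phi$ are positive. With (2), this gives
$$
c\Lambda\preceq\Phi\preceq C\Lambda,\qquad \Lambda\succeq cI. \tag{8}
$$
In particular, $\|w\|_H\le C\|w\|$ and $\|\alpha\|\le C\|\alpha\|_\Lambda$.

**Lemma 4 (Splitting and inversion).** *Every $v\in\mathbb R^n$ can be written as $v=v_0\mathbf 1+v'$, where*
$$
|v_0|\le\|v\|_H,\qquad \|v'\|_H\le\|v\|_H,\qquad \|(v')^{\circ p}\|\le C\|v\|_H^p.
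$$
*If $\|v\|_H\le B$ and all $v_i\ge a>0$, then $\|1/v\|_H\le C(a,B,p)$.*

*Proof.* Write $v=\Lambda\omega$ and $\Lambda_+=\Lambda-\mathbf 1\mathbf 1^\top$. Set $v_0=\mathbf 1^\top\omega$ and $v'=\Lambda_+\omega$. Then $\|v\|_H^2=v_0^2+\omega^\top\Lambda_+\omega$, and so $v'v'^\top\preceq\|v\|_H^2\Lambda_+$. The matrix $\Lambda_+^{\circ p}$ involves only powers $U^{\circ q}$ with $q\ge p$, so it is at most $CI$ by (2). The three bounds follow.

Let $\chi$ be a smooth function on $\mathbb R$, bounded together with its derivatives, that equals $1/s$ for $s\ge a$. By Taylor's theorem,
$$
\chi(v)=\sum_{j<p}\frac{\chi^{(j)}(v_0)}{j!}(v')^{\circ j}+w,\qquad|w_i|\le C|v_i'|^p.
$$
Lemma 2 bounds the sum in $H$, and $\|w\|_H\le C\|w\|\le CB^p$. ∎

The next lemma controls one neuron, even when its displacement depends arbitrarily on its initial pre-activations. For $\xi\in\mathbb R^n$, put $N_j(s)=\|\alpha\circ\phi^{(j)}(\xi+s\mathbf 1)\|_\Lambda$ and
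$$
S(\alpha,\xi)=\|\alpha\|_\Lambda+\sum_{j=1}^p\Big(N_j(0)+\int_{\mathbb R}\frac{N_{j+1}(s)}{1+s^2}\,ds\Big).
$$

**Lemma 5 (A displaced neuron).** *For all $\alpha,\xi,\Delta\in\mathbb R^n$,*
$$
\|\alpha\circ\phi'(\xi+\Delta)\|_\Lambda\le C(1+\|\Delta\|_H)^{p+1}S(\alpha,\xi).
$$
*If $\xi\sim\mathcal N(0,\Phi)$, then $\mathbb E\,S(\alpha,\xi)^q\le C\|\alpha\|_\Lambda^q$ for every $q\ge2$.*

*Proof.* Split $\Delta=\Delta_0\mathbf 1+\Delta'$ by Lemma 4, and expand $\phi'$ around $\xi+\Delta_0\mathbf 1$ to order $p-1$. By Lemma 2, the term of order $j$ contributes at most $C\|\Delta\|_H^jN_{j+1}(\Delta_0)$. Integrating in $s$ from $0$ to $\Delta_0$ shows that $N_{j+1}(\Delta_0)\le(1+\Delta_0^2)S$. The remainder has $H$-norm at most $C\|\Delta\|_H^p$, as in Lemma 4. This proves the first claim.

For the second claim, Minkowski's inequality reduces the task to bounding $N_j(s)$ in $L^q$, uniformly in $s$. Write $\xi_i=\xi_0+\langle\omega,u_i\rangle$. Here $\xi_0\sim\mathcal N(0,\Phi(0))$, the vector $\omega$ is an independent standard Gaussian, and the $u_i$ have Gram matrix $\Phi_+=\Phi-\Phi(0)\mathbf 1\mathbf 1^\top$. Condition on $\xi_0$ and put $\chi=\phi^{(j)}(\cdot+\xi_0+s)$.

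Choose vectors $z_i$ with Gram matrix $\Lambda$. Then $N_j(s)=\|Y(\omega)\|$, where
$$
Y=\sum_i\alpha_i\chi(\langle\omega,u_i\rangle)z_i,\qquad \nabla^mY=\sum_i\alpha_i\chi^{(m)}(\langle\omega,u_i\rangle)\,z_i\otimes u_i^{\otimes m}.
$$
All $u_i$ have the same length, so $\mathbb E\chi^{(m)}(\langle\omega,u_i\rangle)$ does not depend on $i$. For $m<p$ it follows that
$$
\|\mathbb E\nabla^mY\|^2\le C\,\alpha^\top(\Lambda\circ\Phi_+^{\circ m})\alpha\le C\|\alpha\|_\Lambda^2.
$$
For $m=p$, (2) gives $\Lambda\circ\Phi_+^{\circ p}\preceq CI$. So $\|\nabla^pY\|\le C\|\alpha\|\le C\|\alpha\|_\Lambda$ for every $\omega$.

The Gaussian Poincaré inequality for Hilbert-valued functions states that $\|Y-\mathbb EY\|_{L^q}\le C_q\|\nabla Y\|_{L^q}$, with the Hilbert–Schmidt norm on the gradient and a constant independent of dimension (Pisier, 1986). Applying it $p$ times finishes the proof. ∎

**Proof of Theorem 6.** The activations $\psi_i=x_{L-1}(x^{(i)})$ do not change during training. Their Gram matrix tends to $\Phi$. So, with probability tending to $1$, it satisfies (8) and $\|\psi_i\|\le2$.

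For neuron $m$, let $\xi_m\in\mathbb R^n$ list the initial values of $\sqrt k\,(h_{L-1})_m$ on the data, and let $\Delta_{m,t}$ be their change at time $t$. Let $a_m/\sqrt k$ be its readout weight, and let $r_{m,t}/\sqrt k$ be the norm of row $m$ of $\bar W_t$. Then
$$
\|\Delta_{m,t}\|_H\le Cr_{m,t},\qquad \|\Delta_{m,t}\|_\infty\le2r_{m,t},\qquad \frac1k\sum_mr_{m,t}^2\le(RT)^2.
$$
The gradient $g_{i,t}$ at input $i$ and time $t$ has entries $k^{-1/2}a_m\phi'(\xi_m+\Delta_{m,t})_i$, so $\|g_{i,t}\|\le C$. Every step at time $t$ is a multiple of
$$
M_t(\alpha)=\sum_i\alpha_i\,g_{i,t}\psi_i^\top
$$
for some $\alpha$.

Given the lower layers, the pairs $(a_m,\xi_m)$ are independent Gaussian vectors, with $a_m$ independent of $\xi_m$ and with the covariance of $\xi_m$ tending to $\Phi$. For fixed data, $S$ is bounded and Lipschitz on $\{\|\alpha\|_\Lambda=1\}\times\mathbb R^n$. The uniform law of large numbers and Lemma 5 therefore give, for each fixed $q\geq 2$ and with probability tending to $1$,
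$$
\frac1k\sum_m\big(|a_m|S(\alpha,\xi_m)\big)^q\le C\|\alpha\|_\Lambda^q\qquad\text{for all }\alpha. \tag{9}
$$

We show by induction on $t$ that, for each fixed $q$, we have $\frac1k\sum_mr_{m,t}^q\le C$ with probability tending to $1$. This is trivial at $t=0$. Assume it up to time $t$, and let $s,s'\le t$.

*Upper bounds.* By Lemma 5, (9) and Cauchy–Schwarz,
$$
\frac1k\sum_m\big(|a_m|\,\|\alpha\circ\phi'(\xi_m+\Delta_{m,s})\|_\Lambda\big)^q\le C\|\alpha\|_\Lambda^q\qquad\text{for all }\alpha. \tag{10}
$$
By (8), the quantity in parentheses bounds $\sqrt k$ times the norm of row $m$ of $M_s(\alpha)$, up to a constant. Since $\mathbf 1\mathbf 1^\top\preceq\Lambda$, it also bounds $\sqrt k$ times the absolute value of entry $m$ of $\sum_i\alpha_ig_{i,s}$. Taking $q=2$,
$$
\|M_s(\alpha)\|_F\le C\|\alpha\|_\Lambda,\qquad \Big\|\sum_i\alpha_ig_{i,s}\Big\|\le C\|\alpha\|_\Lambda. \tag{11}
$$

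*Lower bound.* Fix $j$ and let $v_i=\langle g_{j,s'},g_{i,s}\rangle$. By (11), $\|v\|_H\le C$.

For each $i$, at least half of the neurons satisfy all of the following:

- $|a_m|\ge1/2$;
- $|(\xi_m)_i|\le3$ and $|(\xi_m)_j|\le3$;
- $r_{m,s}\le10RT$ and $r_{m,s'}\le10RT$.

Indeed, the first condition holds for a fraction above $0.6$ of the neurons, and each of the other four inequalities fails for a fraction at most $0.01$. All terms of the inner product $v_i$ are non-negative, so
$$
v_i\ge\frac18\min_{|u|\le3+20RT}\phi'(u)^2>0.
$$
Lemma 4 now gives $\|1/v\|_H\le C$. By (8) and Lemma 2,
$$
\|M_s(\alpha)^\top g_{j,s'}\|=\Big\|\sum_i\alpha_iv_i\psi_i\Big\|\ge c\|\alpha\circ v\|_\Lambda\ge c\|\alpha\|_\Lambda. \tag{12}
$$

*Closing the induction.* By (12), $\|M_t(\alpha)\|_F\ge c\|\alpha\|_\Lambda$. By (10), the row norms of $\sqrt k\,M_t(\alpha)/\|M_t(\alpha)\|_F$ therefore have bounded empirical moments, uniformly in $\alpha\neq0$. Minkowski's inequality gives the moment bound at time $t+1$.

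Part 1 now follows from (11), (12) and Proposition 1.

For the correlation loss, $\bar W_t=\sum_{s<t}c_sM_s(y)$ with every $c_s>0$. Put $\sigma=\sum_{s<t}c_s$. Then
$$
\bar W_t^\top g_{j,t}=\sigma\sum_iy_i\bar v_i\psi_i,
$$
where $\bar v$ is a convex combination of the vectors $v$ above. It satisfies the same two bounds as they do, so the argument for (12) gives $\|\bar W_t^\top g_{j,t}\|\ge c\sigma\|y\|_\Lambda$. By (11), $\|\bar W_t\|_F\le C\sigma\|y\|_\Lambda$. Proposition 1 gives Part 2. ∎
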